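\documentclass[12pt]{article}
\usepackage{latexsym,amssymb,amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}

\def\ep{\hbox{ }\hfill$\Box$}
\def\Z{\mathbb{Z}}
\def\Prob{\mathrm{Prob}}

\begin{document}
\title{Convergence of Higher Order Markov Chains and Cellular Automata with Many States:\\ Sharpness of the Percolation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a transition probability tensor of order $m+1\geq3$ and dimension $n$ whose entries are at least $c/n$. It drives a Markov chain with any $m$ lags, and a cellular automaton with any $m$ neighbours whose differences generate the lattice. In both cases the lasting influence of the initial data on one state is at most $\theta(1-c)$, the survival probability of oriented site percolation. We prove that this classical bound is attained as $n\to\infty$, uniformly in $c$. Let $p_*$ be the critical probability. For every $c<1-p_*$ and all large $n$, some deterministic cellular automaton with $n$ states is non-ergodic under uniform noise of every rate up to $c$. This includes the line with two neighbours, where $1-p_*\approx0.2945$. For Markov chains, $1-p_*$ is the least constant $c$, independent of $n$, that forces convergence uniformly in the lags. Below it, for $m\geq3$ and large $n$, one fixed tensor has mixing time at least exponential in the length of the shortest integer relation among the lags. For the same tensor, the power method and the iteration studied by Hu and Qi converge globally at an arbitrarily fast $R$-linear rate. The proofs use the stability theorems of G\'acs and Toom.
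\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} Transition probability tensor, higher order Markov chain, probabilistic cellular automaton, oriented percolation
\vspace{3mm}

\noindent{\bf AMS subject classifications (2020):}\hspace{2mm} 15A69; 37B15; 60J10; 60K35; 68Q80
\end{abstract}

\section{Introduction}
\hspace{4mm} A higher order Markov chain draws its next state from a law that depends on several earlier states. The law is recorded in a {\em transition probability tensor} $P=(p_{ij_1\cdots j_m})$, a nonnegative array with indices in $\{1,\ldots,n\}$ and $\sum_ip_{ij_1\cdots j_m}=1$. Throughout, $m\geq2$. Given lags $1\leq\ell_1<\cdots<\ell_m=L$ and an initial word $w=(X_{1-L},\ldots,X_0)$, the chain is defined by
\begin{equation}\label{chain}
\Prob(X_t=i\mid X_s,\ s<t)=p_{iX_{t-\ell_1}\cdots X_{t-\ell_m}},\qquad t\geq1.
\end{equation}
Consecutive lags give the usual chain of order $m$. General lags give the chains with partial connections of \cite{kp}, such as the seasonal chain with lags $(1,L)$.

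If the $m$ earlier states are treated as independent, as in \cite{ln}, then \eqref{chain} turns into a recursion on the simplex $\Delta_n$,
\begin{equation}\label{prod}
y^{(t)}=Py^{(t-\ell_1)}\cdots y^{(t-\ell_m)},
\end{equation}
which we call the {\em product model}. Its stationary points are the fixed points of $F_P(x):=Px^m$. Hu and Qi \cite{hq} studied it for the lags $(1,2)$. They showed that if all entries of $P$ exceed $\frac1{2n}$, then $1$ is not an eigenvalue of $\nabla F_P$ on $\Delta_n$, the fixed point is unique, and both the power method and \eqref{prod} converge to it. Further sufficient conditions are given in \cite{ft,gly,ln}. The solutions of \eqref{prod} are in general not the state distributions of \eqref{chain}; see \cite{ft,wc}. We ask what a lower bound on the entries says about the chain itself.

Let $x^{(t)}(w)$ be the law of $X_t$, and put
\[
D_{P,\ell}(t):=\max_{w,w'}\tfrac12\|x^{(t)}(w)-x^{(t)}(w')\|_1,\qquad
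\mathcal D(P):=\lim_{k\to\infty}\ \sup_\ell\ \sup_{t>kL}D_{P,\ell}(t).
\]
For fixed lags every positive tensor gives a convergent chain; see \cite{han} for rates. The condition of Hu and Qi gives more, namely $\mathcal D(P)=0$. This means that the initial word is forgotten to any given accuracy after a bounded number of periods of length $L$, whatever the lags. We call this {\em convergence uniformly in the lags}, and we look for the least constant that can replace $\frac12$.

The same question is a basic one for noisy cellular automata. The tensors with entries at least $c/n$ are exactly those of the form
\[
Q_c:=(1-c)Q+c/n,
\]
where $Q$ is a transition probability tensor and $c/n$ is added to each entry. Thus $Q_c$ is the rule $Q$ under uniform noise of rate $c$. A classical comparison shows that every rule is ergodic when $1-c$ is below the critical probability $p_*$ of oriented site percolation \cite{tv}, \cite[Theorem 3.5]{mst}. In the other direction, Toom \cite{toom} in the plane and G\'acs \cite{gacs} on the line found rules that are non-ergodic under sufficiently small noise. Little is known between these regimes, and ergodicity need not be monotone in $c$ \cite{mar}. We know of no earlier result that closes the gap.

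We close it for large $n$. Let $\theta$ be the percolation probability. For every neighbourhood whose differences generate $\Z^d$, we construct a deterministic rule $Q$ such that, for all $c$ at once, $Q_c$ has two invariant measures whose one-site marginals are at distance $\theta(1-c)-o(1)$ as $n\to\infty$. No rule can exceed $\theta(1-c)$. For chains we obtain
\begin{equation}\label{main}
\lim_{n\to\infty}\ \sup\{\mathcal D(P):\ p_{ij_1\cdots j_m}\geq c/n\}=\theta(1-c),
\end{equation}
with percolation on $\Z^m$. So the best constant valid for all $n$ is $1-p_*$, which is about $0.2945$ for two lags. The number of states that our proofs require is very large, and we do not estimate it.

Section 2 contains the upper bound. Section 3 contains the main construction, which lets a rule that tolerates some small rate of faults run at any noise rate below $1-p_*$. We apply it to cellular automata in Section 4 and to chains in Section 5. In Section 6 we show that the extremal tensors can be chosen to satisfy the spectral condition of \cite{hq} and to have a rapidly convergent product model. Section 7 gives examples.

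\section{The percolation bound}
\hspace{4mm} This section collects the facts about percolation that we need and derives the upper bound.

\subsection{Oriented percolation}
\hspace{4mm} A {\em neighbourhood} is a list of distinct vectors $u_1,\ldots,u_m\in\Z^d$ whose differences generate $\Z^d$. Put $\Gamma:=\Z^d\times\Z$ and $g_j:=(u_j,1)$. The site $(x,t)\in\Gamma$ has {\em level} $t$ and, if $t>0$, {\em slope} $x/t$. Let $C_k$ be the set of sums of at most $k$ of the vectors $g_j$, with repetitions allowed and $0$ included.

For chains we always use the {\em free neighbourhood}, where $d=m-1$, the vectors $u_1,\ldots,u_{m-1}$ are the unit vectors, and $u_m=0$. Then the $g_j$ form a basis of $\Gamma\cong\Z^m$, and the lags define a homomorphism $\tau:\Gamma\to\Z$ by $\tau(g_j)=\ell_j$.

Let the sites be open independently with probability $p$. A {\em path} has its steps in $\{g_1,\ldots,g_m\}$, and it is open if all its sites, including the ends, are open. We write $z\to z'$ if an open path leads from $z$ to $z'$. We write $z\to\infty$, or $-\infty\to z$, if an infinite open path starts, or ends, at $z$. Let $\theta_k(p)$ be the probability that an open path of $k$ steps starts at $0$. By the symmetry $z\mapsto-z$, it is also the probability that one ends at $0$. Put $\theta:=\lim_k\theta_k$ and $p_*:=\inf\{p:\theta(p)>0\}$. Then $1/m\leq p_*<1$.

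The following results are known. Part (A1) is due to \cite{ab,men}, and (A2) to \cite{bgray,bg}. Part (A3) is contained in \cite[Theorem 4.7]{hs}. That paper also states the other two for general neighbourhoods.

\begin{Theorem}\label{perc}
For every neighbourhood the following hold, with constants $C,\alpha>0$ that may depend on $p$.
\begin{itemize}
\item[(A1)] If $p<p_*$, then $\theta_k(p)\leq Ce^{-\alpha k}$.
\item[(A2)] $\theta(p_*)=0$.
\item[(A3)] If $p>p_*$, there is a nonempty open ball $V(p)\subset\mathbb R^d$ such that every site $z$ of level $t\geq1$ with slope in $V(p)$ satisfies
\[
\Prob(0\to\infty,\ -\infty\to z,\ 0\not\to z)\leq Ce^{-\alpha t}.
\]
\end{itemize}
\end{Theorem}

By Harris' inequality, the first two events in (A3) occur together with probability at least $\theta(p)^2$. Hence $V(p)$ lies in the interior of the convex hull of the $u_j$. Also, $\theta$ is right continuous, being a decreasing limit of increasing continuous functions. By (A2), for every $\eta>0$ we can therefore choose
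\begin{equation}\label{p0}
p_0\in(p_*,1)\quad\mbox{with}\quad\theta(p_0)\leq\eta.
\end{equation}
We need a local version of (A3) that is uniform in $p\geq p_0$.

\begin{Lemma}\label{conn}
Let $p_0>p_*$. Let $z_N$ be sites of levels $t_N\to\infty$ whose slopes converge to a point of $V(p_0)$. Let $H_N\to\infty$ with $H_N/t_N\to0$. Consider the event that an open path of $H_N$ steps starts at $0$, another ends at $z_N$, and $0\not\to z_N$. Its probability tends to $0$ uniformly in $p\in[p_0,1]$.
\end{Lemma}

\noindent{\bf Proof.} We use a standard restart argument. Couple the parameters so that $p_0$-open sites are open, and write $\Rightarrow$ for connections by $p_0$-open paths. A {\em trial} from a site $z$ reveals the levels above $z$ one at a time. It ends at the first level that cannot be reached from $z$ by a path whose sites after $z$ are $p_0$-open.

Start a trial from $0$. Whenever a trial ends, start another from a site $z$ of the current level with $0\to z$, if there is one. The durations of the trials form an initial segment of an independent, identically distributed sequence. Its law depends only on $p_0$ and gives positive mass to $\infty$. So the sum $U$ of the terms before the first infinite one is almost surely finite.

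Suppose that an open path of $H_N$ steps starts at $0$ and that $U<H_N$. Then there is $z'\in C_{H_N}$ with $0\to z'\Rightarrow\infty$. The same argument, run downwards from $z_N$, gives $z''\in z_N-C_{H_N}$ with $-\infty\Rightarrow z''\to z_N$. There are $O(H_N^{2d+2})$ possible pairs $(z',z'')$. For large $N$ each difference $z''-z'$ has slope in $V(p_0)$. By (A3) at $p_0$, the probability in question is at most
\[
2\,\Prob(U\geq H_N)+O(H_N^{2d+2})\,e^{-\alpha(t_N-2H_N)}.
\]
This does not depend on $p$ and tends to $0$.\ep

\subsection{The upper bound}
\hspace{4mm} The {\em cellular automaton} of $P$ starts from a configuration at level $0$. Given all lower levels, the states $X_z$ of a positive level are independent, and $X_z=i$ with probability $p_{iX_{z-g_1}\cdots X_{z-g_m}}$. The automaton is {\em ergodic} if the law of level $t$ converges weakly to the same limit from every initial law. Let $\mathcal M(P)$ be the supremum, over pairs of invariant measures, of the total variation distance between their marginals at the origin.

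For $P=Q_c$ we generate both processes from independent {\em noise variables}, one for each site or time. The noise variable declares the site open with probability $p:=1-c$ and closed otherwise. At a closed site it supplies a uniformly distributed state. At an open site it supplies the randomness needed to sample from $Q$.

\begin{Theorem}\label{upper}
Suppose that all entries of $P$ are at least $c/n$, and let $p=1-c$. Run two copies of either process with the same noise.
\begin{itemize}
\item[(a)] The automata differ at a given site of level greater than $k$ with probability at most $\theta_k(p)$. In particular, $\mathcal M(P)\leq\theta(p)$.
\item[(b)] The chains differ at a given time $t>kL$ with probability at most $\theta_k(p)$. In particular, $\mathcal D(P)\leq\theta(p)$.
\end{itemize}
\end{Theorem}

\noindent{\bf Proof.} A site of positive level where the copies differ is open, and they also differ at some $z-g_j$. Repeating this gives (a), which is the classical argument.

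For (b), the same reasoning gives a sequence of open times with steps $-\ell_j$ from $t$ to some $t'\in[1,L]$. We lift it to $\Gamma$, as in the comparison of a graph with its cover in \cite{bs}. Explore the open times reachable from $t$, starting with $z(t):=0$. When a time $s$ is found open, give each still unlabelled positive time $s-\ell_j$ the label $z(s)-g_j$. Since $\tau(z(s))=s-t$, distinct times receive distinct labels. So we may read the status of $s$ from the site $z(s)$ of a percolation on $\Gamma$. If $t'$ is reached, an open path leads from $z(t')$ to $0$. It has at least $(t-t')/L>k-1$ steps.\ep

\medskip
Counting paths gives $\theta_k(p)\leq(mp)^k$. For $m=2$ this yields the constant $\frac12$ and the factor $2(1-c)$ that appear in \cite{hq}.

\section{A tensor that tolerates supercritical noise}
\hspace{4mm} In this section we build a tensor $Q$ such that $Q_c$ simulates a given rule $f$ with an arbitrarily small rate of faults. Most states will have no meaning, so that noise is nearly always recognised and acts as an erasure. This device is familiar from coding and computing over large alphabets \cite{lm,thc}. Messages will spread along open paths by flooding, as in distributed algorithms \cite{ly}.

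Two difficulties remain. First, the rule is the same at every site, and any clock or address that tells a site when to compute can itself be corrupted. We do without them by running a separate copy of $f$ on every coset of a sparse sublattice. Second, after an unrecognised error the sites that hold a simulated value may disagree. We settle this by a vote among those of them that can be heard in the future.

\subsection{The construction}
\hspace{4mm} Fix the following {\em data}: a neighbourhood, a number $p_0\in(p_*,1)$, a map $f:\Sigma^3\to\Sigma$ with $\Sigma=\{1,\ldots,\sigma\}$, and three sites $\hat A_1,\hat A_2,\hat A_3$ of a common level $\hat T\geq1$ with slopes in $V(p_0)$. The {\em parameters} $r,\kappa,N,q,n$ will be chosen in this order. Here $0<\kappa<1$, and the others are positive integers. Put
\[
A_i:=N\hat A_i,\qquad T:=N\hat T,\qquad H:=\lfloor\sqrt N\rfloor,\qquad h:=g_1+g_2.
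\]
We assume $H+2\leq T$. Let $\Lambda$ be the group generated by the $A_i$. With $\rho:=\max_j\|g_j\|_\infty$ and $e_1$ the first unit vector of $\Gamma$, put
\[
w_k:=(k-1)(2\rho(H+2)+1)e_1,\qquad k=1,\ldots,r.
\]
The sites $o+w_1,\ldots,o+w_r$ are the {\em members} of $o\in\Gamma$. They have the same level as $o$, and the first is $o$ itself.

Let $\Omega:=\{0,\ldots,\sigma\}^r$. Maxima in $\Omega$ are taken coordinatewise. A {\em record} has the following fields:
\begin{itemize}
\item a {\em ballot} $B\in\Omega$ and a {\em tag} in $\{1,\ldots,q\}$, which together form its {\em draft};
\item two {\em copies} $K_1,K_2\in\Omega\times\{1,\ldots,q\}$;
\item a {\em message} $M(y)\in\Omega$ for each $y\in C_{T-2}$;
\item bits $I(0),\ldots,I(H)$.
\end{itemize}
We set $M(y)=0$ for $y\notin C_{T-2}$. In the {\em empty} record all tags are $1$ and everything else is $0$. Identify the set $\mathcal R$ of records with a subset of $\{1,\ldots,n\}$. Every other state is read as the empty record.

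The tensor $Q$ maps the states $Y_1,\ldots,Y_m$ to the following record. A superscript $j$ refers to a field of $Y_j$.
\begin{itemize}
\item[(R1)] $I(0)=1$, and $I(k)=\max_jI^j(k-1)$ for $k\geq1$.
\item[(R2)] $K_1$ is the draft of $Y_1$, and $K_2$ is the draft of $Y_2$. The new tag is uniformly distributed.
\item[(R3)] If $K_2^1=K_1^2$, then $M(0)$ is the ballot in this common draft. Otherwise $M(0)=0$. For $y\neq0$, $M(y)=\max_jM^j(y-g_j)$.
\item[(R4)] If $I(H)=0$, then $B=0$. Otherwise $B_k=f(s_{k1},s_{k2},s_{k3})$, where
\[
s_{ki}:=\max\Big\{1,\ \max_{k'}M(A_i+w_k-w_{k'}-h)_{k'}\Big\}.
\]
\end{itemize}
If $q=1$, then $Q$ is deterministic. The tags matter only in Section 6.

\subsection{The simulated process}
\hspace{4mm} Let $p=1-c\in[p_0,1]$, and place noise variables on all of $\Gamma$. A closed site is {\em forged} if the state supplied to it is a record. To prepare initial conditions, we allow some sites to be {\em seeded} with a prescribed ballot. A {\em history} is a family $(X_z)_{z\in\Gamma}$ in which closed sites hold the supplied states and open sites obey (R1)--(R4) with $Y_j=X_{z-g_j}$. The one exception is that an open seeded site uses its prescribed ballot in place of (R4).

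The following notions depend only on the noise. A site $z$ {\em listens} if an open path of $H$ steps ends at $z$. A site $z'$ {\em reaches} $z$ if $z'+g_1$ and $z'+g_2$ are open and $z'+h\to z$. It is {\em audible} if $z'+g_1$ and $z'+g_2$ are open and an open path of $H$ steps starts at $z'+h$. This has probability $p^2\theta_H(p)$. There are two cases for the last notion.
\begin{itemize}
\item[] {\bf Case 1:} $p^2\theta_H(p)\leq1-\kappa$. A site {\em speaks} if it is audible.
\item[] {\bf Case 2:} $p^2\theta_H(p)>1-\kappa$. Every site {\em speaks}.
\end{itemize}
The {\em simulated value} at $o\in\Gamma$ is
\[
\xi(o):=\max\big(\{1\}\cup\{B_k(X_{o+w_k}):\ o+w_k\mbox{ speaks}\}\big)\in\Sigma.
\]
We call $o$ {\em good} if the following hold, and {\em bad} otherwise.
\begin{itemize}
\item[(G1)] No site of $\bigcup_k(o+w_k-C_{T-1})$ is forged.
\item[(G2)] If $z$ is a listening member of $o$ and $z'$ is a member of some $o-A_i$, then $z'$ reaches $z$ if and only if $z'$ speaks.
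\item[(G3)] Some member of $o$ both listens and speaks.
\end{itemize}

\begin{Lemma}\label{sim}
In any history, let $o$ be good and put $v:=f(\xi(o-A_1),\xi(o-A_2),\xi(o-A_3))$. If the member $z=o+w_k$ is not seeded, then $B_k(X_z)=v$ when $z$ listens, and $B_k(X_z)=0$ otherwise. If no member of $o$ is seeded, then $\xi(o)=v$.
\end{Lemma}

\noindent{\bf Proof.} By (G1), all closed sites of $z-C_{T-1}$ are read as empty. Induction with (R1) shows that $I(H)=1$ at $z$ exactly when $z$ listens. This settles the case where $z$ does not listen, so suppose that it does.

Induction on the level of $y$ with (R3) shows that $M(y)$ at $z$ equals $M(0)$ at $z-y$ if $z-y\to z$, and is $0$ otherwise. This holds for all $y$ of level at most $T-2$. Take $z'=o-A_i+w_{k'}$ and $y=A_i+w_k-w_{k'}-h$, so that $z-y=z'+h$. Suppose $z'+h\to z$. The two copies compared at $z'+h$ are $K_2$ at $z'+g_2$ and $K_1$ at $z'+g_1$. If both sites are open, both copies are the draft of $z'$, and $M(0)=B(X_{z'})$. If one is closed, its copy is empty, and $M(0)=0$ whatever the result of the comparison.

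So $M(y)$ at $z$ is $B(X_{z'})$ if $z'$ reaches $z$, and is $0$ otherwise. By (G2), $s_{ki}=\xi(o-A_i)$, and (R4) gives $B_k(X_z)=v$. The last claim follows from (G3).\ep

\medskip
The value $\xi(o)$ depends on noise above the level of $o$. So the past of the simulated process carries some information about its next faults. The next lemma shows that this does no harm. For a fixed coset of $\Lambda$, let $\mathcal F_t$ be the $\sigma$-field generated by the noise at levels at most $t$ and by the events ``$o+w_k$ speaks'', where $1\leq k\leq r$ and $o$ runs over the points of the coset at level $t$.

\begin{Lemma}\label{rare}
Given the data and $\varepsilon\in(0,1)$, there are $r,\kappa,N$ such that the following holds for every $q$, all $n\geq n_0(q)$ and all $p\in[p_0,1]$. If $S$ is a finite subset of a coset of $\Lambda$, then
\begin{equation}\label{bad}
\Prob(\mbox{all points of $S$ are bad})\leq\varepsilon^{|S|}.
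\end{equation}
If all points of $S$ have level $t$, then \eqref{bad} also holds conditionally on $\mathcal F_{t-T}$.
\end{Lemma}

\noindent{\bf Proof.} The proof has two parts.

{\bf I. Reduction to one point.} There is an integer $R\geq1$, depending only on the data, such that for fixed $r$ and large $N$ the goodness of $o$ depends only on the noise in the box $o+[-RN,RN]^{d+1}$. If $o$ has level $t$, only levels greater than $t-T$ are involved. Put $\mu:=(8R+1)^{d+1}$. Since $\Lambda\subset N\Gamma$, at most $\mu$ points of the coset lie within sup-distance $4RN$ of a given one. Hence $S$ has a subset $S'$ of size at least $|S|/\mu$ whose points are more than $4RN$ apart. Their bad events are independent.

Whether $z$ listens is decided in $z-C_H$. Whether it speaks is decided in $z+(C_{H+2}\setminus\{0\})$, which we call its {\em speaking set}. For large $N$ all these sets, taken over all members of all points of the coset, are pairwise disjoint. This follows from the spacing of the $w_k$ and from $\|w_r\|_\infty=O(r\sqrt N)$.

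Conditionally on $\mathcal F_{t-T}$, the noise above level $t-T$ is therefore still a product measure. Its factors are the speaking sets of the members at level $t-T$, and the single sites outside them. For large $N$, a speaking set that meets the box of $o$ lies within distance $2RN$ of $o$, and so does the point of the coset to which it belongs. Thus at most $\mu r$ speaking sets meet the box. If $S$ lies in level $t$, the bad events of $S'$ are also conditionally independent. It now suffices to prove, for $o$ of level $t$, that
\begin{equation}\label{one}
\Prob(o\mbox{ is bad}\mid\mathcal F_{t-T})\leq\varepsilon^\mu.
\end{equation}

{\bf II. Proof of \eqref{one}.} The event (G3) is independent of $\mathcal F_{t-T}$. It fails with probability at most $(1-p_0^2\theta(p_0)^2)^r$. Choose $r$ to make this at most $\varepsilon^\mu/3$. Then choose $\kappa\leq p_0^2\theta(p_0)$ with $3r\kappa\leq\varepsilon^\mu/3$.

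Let $E$ be the event that (G1) fails, or that an audible member of some $o-A_i$ fails to reach a listening member of $o$. Apply Lemma \ref{conn} to the $3r^2$ vectors $A_i+w_k-w_{k'}-h$. This gives
\[
\Prob(E)\leq\delta_N+r\,|C_{T-1}|\,|\mathcal R|/n,
\]
where $\delta_N\to0$ does not depend on $p$, $q$ or $n$. Choose $N$, and then $n_0(q)$, so that $\Prob(E)\leq\kappa^{\mu r}\varepsilon^\mu/3$.

A member of $o-A_i$ that reaches a member of $o$ is audible, because $H\leq T-2$. So in Case 1 a failure of (G1) or (G2) implies $E$. In this case a site speaks with probability in $[\kappa,1-\kappa]$. Conditioning on at most $\mu r$ such independent events raises the probability of $E$ by a factor of at most $\kappa^{-\mu r}$, and \eqref{one} follows.

In Case 2 the conditioning has no effect. A failure of (G1) or (G2) implies $E$, or that one of $3r$ given sites is not audible. The latter has probability at most $3r\kappa$, and \eqref{one} follows again.\ep

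\section{Non-ergodicity of cellular automata}
\hspace{4mm} Here we apply the construction to the automaton of G\'acs. We use his theorem only through its statement, as is done for a different purpose in \cite{mar}.

Let $\psi(x,s)$, for $x\in\Z$ and $s\geq0$, be random elements of $\Sigma$. There is a {\em fault} at $(x,s)$ if
\[
\psi(x,s)\neq f(\psi(x-1,s-1),\psi(x,s-1),\psi(x+1,s-1)).
\]
We call $\psi$ an {\em $\varepsilon$-trajectory} of $f$ if, for all $s\geq1$ and all finite $S\subset\Z$, the conditional probability of faults at all points of $S\times\{s\}$, given the rows before $s$, is at most $\varepsilon^{|S|}$. The following is the non-ergodicity theorem of \cite[Section 2]{gacs}; see also \cite[Section 2.2]{mar} for this noise model.

\begin{Theorem}\label{gacs}
There are a finite set $\Sigma$, maps $f:\Sigma^3\to\Sigma$ and $\pi:\Sigma\to\{0,1\}$, configurations $\zeta_0,\zeta_1\in\Sigma^\Z$ and a number $\varepsilon_0\in(0,1)$ with the following property. For $b\in\{0,1\}$, every $\varepsilon_0$-trajectory $\psi$ with $\psi(\cdot,0)=\zeta_b$ satisfies $\Prob(\pi(\psi(x,s))=b)>2/3$ for all $x$ and $s$.
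\end{Theorem}

The constant $2/3$ improves automatically as the fault rate decreases.

\begin{Lemma}\label{amp}
Let $J$ be a positive integer. In Theorem \ref{gacs}, every $(\varepsilon_0/J)$-trajectory from $\zeta_b$ satisfies $\Prob(\pi(\psi(x,s))=b)\geq1-1/J$.
\end{Lemma}

\noindent{\bf Proof.} Fix $(x,s)$. Let $a_k$ be the conditional probability that $\pi(\psi(x,s))=b$, as a function of the rows $0,\ldots,k$. Build a process $\psi'$ from $\zeta_b$ as follows. Given its rows before $k$, draw $J$ independent candidates for row $k$ from the corresponding conditional law of $\psi$. Keep one with the least value of $a_k$.

The law of the kept row is at most $J$ times the original conditional law. So null sets cause no difficulty, and $\psi'$ is an $\varepsilon_0$-trajectory. The $J$-th power of the least of $J$ nonnegative numbers is at most their product. Hence, along $\psi'$, the conditional mean of $a_k^J$ is at most $a_{k-1}^J$. As $a_s$ is an indicator,
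\[
2/3<\Prob(\pi(\psi'(x,s))=b)\leq a_0^J.
\]
Thus $a_0\geq(2/3)^{1/J}\geq1-1/J$.\ep

\begin{Proposition}\label{mem}
Let a neighbourhood, $p_0\in(p_*,1)$ and $\eta>0$ be given. The remaining data and $r,\kappa,N$ can be chosen so that the following holds for every $q$, all $n\geq n_0(q)$ and all $c\in[0,1-p_0]$. There are a set $E$ of states and two initial laws, indexed by $b=0,1$, under which the automaton of $Q_c$ satisfies
\[
\Prob_1(X_z\in E)\geq\theta(1-c)-\eta/2,\qquad\Prob_0(X_z\in E)\leq\eta/2
\]
at every site $z$ of positive level.
\end{Proposition}

\noindent{\bf Proof.} Take $f$ from Theorem \ref{gacs}. Choose three distinct rational slopes in $V(p_0)$ in arithmetic progression, so that $A_0:=A_1-A_2=A_2-A_3\neq0$. Apply Lemma \ref{rare} with $\varepsilon=\varepsilon_0/J$, where $J\geq4/\eta$.

In each coset of $\Lambda$ choose a point $o_*$ with level in $(-T,0]$. Write the points of the coset as
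\[
o_{x,s}:=o_*+xA_0+(s-1)A_2.
\]
Then $o_{x,s}-A_i=o_{x+i-2,s-1}$. Seed all sites of level at most $0$. If $z$ has level in $(-T,0]$ and $z-w_k=o_{x,1}$ in its coset, prescribe
\[
B_k:=f(\zeta_b(x-1),\zeta_b(x),\zeta_b(x+1))
\]
at $z$. At lower sites prescribe $B:=0$. Once the ballots are prescribed, (R1)--(R3) determine every field by a finite recursion. So level $0$ is a function of the noise at levels at most $0$. Its law is our initial law, and the positive levels of the resulting history follow the automaton of $Q_c$.

Fix a coset. Put $\psi(\cdot,0):=\zeta_b$ and $\psi(x,s):=\xi(o_{x,s})$ for $s\geq1$. If $o_{x,s}$ is good, there is no fault at $(x,s)$. For $s\geq2$ this is Lemma \ref{sim}. For $s=1$, open members hold the prescribed value, closed members hold $0$ by (G1), and some open member speaks by (G3). If $o_{x,s}$ has level $t$, the rows before $s$ are $\mathcal F_{t-T}$-measurable, because $H+2\leq T$. By Lemma \ref{rare}, $\psi$ is an $\varepsilon$-trajectory.

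Let $E$ be the set of records with $B_1\neq0$ and $\pi(B_1)=1$. Let $z$ have positive level. By Lemmas \ref{rare} and \ref{amp}, outside an event of probability at most $\varepsilon+1/J\leq\eta/2$, the point $z$ is good and $\pi(\xi(z))=b$. By Lemma \ref{sim}, $B_1(X_z)$ is then $\xi(z)$ if $z$ listens and $0$ otherwise. Finally, $z$ listens with probability $\theta_H(1-c)\geq\theta(1-c)$.\ep

\medskip
This gives our first main result.

\begin{Theorem}\label{ca}
Let a neighbourhood in $\Z^d$, $d\geq1$, and $\eta>0$ be given. For every sufficiently large $n$ there is a deterministic rule $Q$ with $n$ states such that
\[
\theta(1-c)-\eta\leq\mathcal M(Q_c)\leq\theta(1-c)\qquad\mbox{for all }c\in[0,1].
\]
\end{Theorem}

\noindent{\bf Proof.} The upper bound is Theorem \ref{upper}. Choose $p_0$ as in \eqref{p0}. The lower bound is trivial if $1-c<p_0$. For the other values of $c$, use Proposition \ref{mem} with $q=1$. For each $b$ take a weak limit point of the Ces\`aro averages of the laws of the positive levels. It is invariant, since the automaton is a Feller chain on a compact space. The two inequalities of Proposition \ref{mem} pass to these limits.\ep

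\begin{Corollary}\label{cacor}
Fix a neighbourhood. If $c\geq1-p_*$, then every rule is ergodic under uniform noise of rate $c$. If $c<1-p_*$, then for every sufficiently large $n$ some deterministic rule with $n$ states has more than one invariant measure under uniform noise of every rate in $[0,c]$.
\end{Corollary}

\noindent{\bf Proof.} For the first claim, sum the bound of Theorem \ref{upper}(a) over a finite set of sites and use (A2). For the second, take $\eta<\theta(1-c)$ in Theorem \ref{ca}.\ep

\section{Slow convergence of the Markov chain}
\hspace{4mm} We return to the chain \eqref{chain} and use the free neighbourhood. Let $\|z\|$ be the $1$-norm of $z\in\Gamma$ in the basis $g_1,\ldots,g_m$, and put
\[
\lambda(\ell):=\min\Big\{\|a\|_1:\ a\in\Z^m\setminus\{0\},\ \sum_ja_j\ell_j=0\Big\}.
\]
Then $\tau$ is injective on every set of diameter less than $\lambda(\ell)$.

For $m\geq3$ we simulate the majority rule of Toom \cite{toom}. We need the combinatorial core of his theorem, in the form due to Berman and Simon \cite{ber} and G\'acs \cite[Lemma 2.3 and Theorem 2]{gt}. Let $\mathcal G$ be the graph on $\Z^3$ in which $y$ is joined to the twelve points $y\pm e_i$ and $y+e_i-e_j$, $i\neq j$.

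\begin{Lemma}\label{tree}
Let $S\subset W\subset\Z^3$ be finite. Suppose that for each $y\in W\setminus S$ at least two of the points $y-e_1,y-e_2,y-e_3$ are in $W$. Then every point of $W$ lies in a tree in $\mathcal G$ that, for some $k\geq1$, has $k$ vertices in $S$ and at most $4(k-1)$ edges. If $k>j\geq3$, this tree has a subtree with at most $4j$ edges and more than $j/3$ vertices in $S$.
\end{Lemma}

Our second main result follows. The tensor in it does not depend on the lags.

\begin{Theorem}\label{slow}
Let $m\geq2$ and $\eta>0$. There are $\gamma>0$ and $\lambda_0$ such that, for every sufficiently large $n$, some transition probability tensor $Q$ of order $m+1$ and dimension $n$ has the following property. For all $c\in[0,1]$ and all lags with $\lambda:=\lambda(\ell)\geq\lambda_0$,
\[
D_{Q_c,\ell}(t)\geq\theta(1-c)-\eta\qquad\mbox{for}\quad1\leq t\leq
\begin{cases}\gamma\lambda L,&m=2,\\ e^{\gamma\lambda}L,&m\geq3.\end{cases}
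\]
One can take for $Q$ the tensor of Section 3, with the data and $r,\kappa,N$ depending only on $m$ and $\eta$, with any $q$, and with $n\geq n_0(q)$.
\end{Theorem}

\noindent{\bf Proof.} Choose $p_0$ as in \eqref{p0}. We may assume $p=1-c\geq p_0$. By convexity it suffices to find two random initial words, independent of the noise at positive times, for which the laws of $X_t$ are at distance at least $\theta(p)-\eta$.

{\bf Part I: $m=2$.} Take $Q$ from Proposition \ref{mem}, and run its automaton from one of the two initial laws. Put $k:=\lceil\lambda/2\rceil-1$, and let $z_0$ be a site of level $k$. The map $\tau_0(z):=t+\tau(z-z_0)$ is injective on $Z:=z_0-C_k$. Let $Z^+:=\{z\in Z:\tau_0(z)\geq1\}$.

Define a chain $X'$ as follows. If $z\in Z$ and $1-L\leq\tau_0(z)\leq0$, put $X'_{\tau_0(z)}:=X_z$. Fill the rest of the initial word with a fixed state. If $z\in Z^+$ has positive level, use the noise of $z$ at time $\tau_0(z)$. At all other positive times use fresh noise. The initial word depends only on level $0$ and on noise at sites with $\tau_0\leq0$. So it is independent of the noise of the chain.

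We claim that $X'_t=X_{z_0}$ if $t\leq L\lfloor k/(2T)\rfloor$. Suppose that $X'_{\tau_0(z)}\neq X_z$ at a site $z\in Z^+$ of positive level. Then $z$ is open and some field differs. By (R1)--(R4), we can trace this difference to a field at some $z-g_j$, and that site again lies in $Z^+$. So a difference at $z_0$ gives a trace of $k$ steps inside $Z^+$.

A difference in a ballot comes from a bit or a message at the same site. A difference in a bit can be traced for at most $H$ steps. A difference in a message leads to $M(0)$ within $T-2$ steps. From there it leads through a copy to a ballot in two steps, one of which is $-g_2$. Hence any $2T$ consecutive steps of the trace include $-g_2$. Since $\tau(g_2)=L$, the last site of the trace has $\tau_0\leq t-L\lfloor k/(2T)\rfloor\leq0$. This contradiction proves the claim.

Proposition \ref{mem} now gives the theorem with $\gamma=1/(8T)$ and $\lambda_0=16T$.

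{\bf Part II: $m\geq3$.} Let $\Sigma=\{1,2\}$, and let $f$ be the majority. As $d\geq2$, we can choose three rational slopes in $V(p_0)$ that are not collinear. Then the $A_i$ are linearly independent, and we identify $\Lambda$ with $\Z^3$ by $A_i\leftrightarrow e_i$. The slopes are interior to the convex hull of the $u_j$. So each $A_i$ has positive coordinates in the basis $g_j$, and $\tau(A_i)\geq L$. Put $c_0:=2^{35}$, and apply Lemma \ref{rare} with $\varepsilon$ so small that
\[
c_0\varepsilon^{1/3}\leq e^{-1},\qquad2c_0\varepsilon\leq\eta/16.
\]

Fix $b\in\{1,2\}$. Place independent noise at all times in $\Z$, and seed the times $s\leq0$ with the ballot $(b,\ldots,b)$. As before, this determines an initial word from the noise at times $s\leq0$. Run the chain from that word. Lift the states, the noise and the seeding to $\Gamma$ through $\tau_0(z):=t+\tau(z)$. The result is a history, so Lemma \ref{sim} applies. Its noise variables are independent on any set of diameter less than $\lambda$. Call $o\in\Lambda$ {\em wrong} if $\xi(o)\neq b$.

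{\it {\bf Fact I.} If $o$ is good and wrong, then it has an unseeded member, and at least two of the points $o-A_i$ are wrong.}

Suppose that one of these conclusions fails. By (G1) and Lemma \ref{sim}, each member $o+w_k$ has $B_k\in\{0,b\}$, and each listening member has $B_k=b$. Then (G3) gives $\xi(o)=b$.

{\it {\bf Fact II.} For suitable $\gamma$ and $\lambda_0$, if $\lambda\geq\lambda_0$ and $t\leq e^{\gamma\lambda}L$, then each point $-A_i$ is wrong with probability at most $\eta/8$.}

Suppose that $-A_i$ is wrong. Let $W$ consist of $-A_i$ and all points obtained from it by repeatedly passing from a good point $o$ to a wrong point $o-A_{i'}$. Let $S$ be the set of bad points of $W$. The points of $W$ have the form $-\sum y_{i'}A_{i'}$ with $y\geq0$. A good one has an unseeded member, which forces $\|y\|_1\leq t/L+\|w_r\|$. So $W$ lies in a deterministic set of at most $(t/L+\|w_r\|+2)^3$ points. By Fact I, Lemma \ref{tree} applies to $S\subset W$.

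There is a constant $c_1$, independent of $\ell,p,q,n$, with the following property. For $j\geq1$, the goodness of all vertices of a tree with at most $4j$ edges is decided by the noise on a set of diameter at most $c_1j$. Take $j:=\lceil\lambda/c_1\rceil-1$, which is at least $3$ for large $\lambda$. Then \eqref{bad} holds for every set of vertices of such a tree.

A tree with at most $4k$ edges through a given vertex is covered by a walk of $8k$ steps that is allowed to pause. So there are at most $13^{8k}2^{4k+1}\leq c_0^k$ choices of its vertex set together with a marked subset. In Lemma \ref{tree}, either $k\leq j$, or there is a subtree as described there, and that subtree contains a point of $W$. Hence
\[
\Prob(-A_i\mbox{ is wrong})\leq\sum_{k=1}^j(c_0\varepsilon)^k+(t/L+\|w_r\|+2)^3(c_0\varepsilon^{1/3})^j.
\]
The sum is at most $\eta/16$. Put $\gamma:=1/(6c_1)$. The last term is at most $(e^{\gamma\lambda}+\|w_r\|+2)^3e^{1-\lambda/c_1}$, which is below $\eta/16$ for large $\lambda$. This proves Fact II.

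Outside an event of probability at most $\varepsilon+\eta/4\leq\eta/2$, the point $0$ is good and neither $-A_1$ nor $-A_2$ is wrong. The site $0$ is not seeded, as $t\geq1$. By Lemma \ref{sim}, $B_1(X_t)$ is then $b$ if $0$ listens and $0$ otherwise. The site $0$ listens with probability $\theta_H(p)\geq\theta(p)$. So the event $B_1(X_t)=2$ has probability at least $\theta(p)-\eta/2$ for $b=2$, and at most $\eta/2$ for $b=1$.\ep

\medskip
For a positive tensor, the {\em mixing time} is the first $t$ at which the law of $(X_{t-L+1},\ldots,X_t)$ is within total variation distance $1/4$ of its limit, for every initial word.

\begin{Corollary}\label{cor}
Let $m\geq2$ and $0<c\leq1$. Then \eqref{main} holds, and we have the following.
\begin{itemize}
\item[(a)] The bound $p_{ij_1\cdots j_m}\geq c/n$ implies convergence uniformly in the lags, for all $n$ and $P$, if and only if $c\geq1-p_*$.
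\item[(b)] If $c>1-p_*$, this bound implies mixing time $O(L\log L)$, with a constant depending only on $c$ and $m$.
\item[(c)] If $c<1-p_*$, there are $\gamma,\gamma'>0$ and $\lambda_0$ such that, for every sufficiently large $n$, one tensor satisfying this bound has the following property. Whenever $\lambda(\ell)\geq\lambda_0$, its mixing time is at least $\gamma'\lambda(\ell)L$ if $m=2$, and at least $\gamma'e^{\gamma\lambda(\ell)}L$ if $m\geq3$.
\end{itemize}
\end{Corollary}

\noindent{\bf Proof.} For an integer $a\geq2$, the lags $(1,a,\ldots,a^{m-1})$ have $\lambda\geq a$, since the first nonzero coefficient of a relation is divisible by $a$. So $\lambda$ is unbounded, and Theorem \ref{slow} gives $\mathcal D(Q_c)\geq\theta(1-c)-\eta$. With Theorem \ref{upper} and (A2), this proves \eqref{main} and (a).

For (b), sum Theorem \ref{upper}(b) over $L$ consecutive times and use (A1). For (c), take $\eta=\theta(1-c)/2$. If $t_0$ is the mixing time, then $D_{P,\ell}(t)\leq2^{-\lfloor t/t_0\rfloor}$, because the largest distance between two laws of the word is submultiplicative in time. Comparing this with Theorem \ref{slow} gives the claim.\ep

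\section{Linear convergence of the product model}
\hspace{4mm} We now show that the product model can miss the slow convergence entirely. In the chain, the two copies compared in (R3) come from the same site and carry the same tag. In the product model they are independent, so for large $q$ they almost never agree. A related contrast between trees and other graphs was found for spin systems by Sly \cite{sly}.

A {\em slice} of $P$ is a column stochastic matrix obtained by fixing all but one of the indices $j_1,\ldots,j_m$.

\begin{Lemma}\label{slice}
Let $Q$ be a tensor of Section 3, let $c\in[0,1]$, and let $G$ be a product of $T+2$ slices of $Q_c$. Then $\|Gv\|_1\leq(T/q)\|v\|_1$ for every vector $v$ with zero sum.
\end{Lemma}

\noindent{\bf Proof.} The slices define an inhomogeneous Markov chain $Z_0,\ldots,Z_{T+2}$. At step $s$, one argument of the rule is $Z_{s-1}$ and the others are fixed states. Run two copies with the same noise from arbitrary starting states. It suffices to show that they differ at step $T+2$ with probability at most $T/q$. A closed step makes them equal from then on, so suppose that all steps are open.

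Let $3\leq s\leq T+2$. Of the two copies compared in (R3) at step $s$, at least one belongs to a fixed state. The other is either fixed as well, or is the draft of $Z_{s-2}$. In the latter case $M(0)=0$ in both runs, unless the tag drawn at step $s-2$ takes one given value. So, outside an event of probability at most $T/q$, the fields $M(0)$ agree at all these steps.

By (R3), a message $M(y)$ with $y$ of level $k$ then agrees from step $k+3$ on. By (R1), the bits agree from step $H+1$ on. Thus all messages and bits, and hence the drafts, agree at steps $T+1$ and $T+2$. By (R2), the copies agree at step $T+2$.\ep

\begin{Theorem}\label{fast}
Let $\beta\in(0,1)$. The tensor $Q$ in Theorem \ref{slow} can be chosen, for every sufficiently large $n$, so that the following also hold for $P=Q_c$ and all $c\in[0,1]$.
\begin{itemize}
\item[(a)] For each $x\in\Delta_n$, the matrix $\nabla F_P(x)$ has the simple eigenvalue $m$, and its other eigenvalues have modulus at most $\beta$. In particular, $1$ is not an eigenvalue.
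\item[(b)] $F_P$ has a unique fixed point $x^*$ in $\Delta_n$. For any positive lags with maximum $L$, not necessarily distinct, and any initial vectors in $\Delta_n$, the solution of \eqref{prod} satisfies
\[
\|y^{(t)}-x^*\|_1\leq2\beta^{k(T+2)}\qquad\mbox{for }t>k(T+2)L,\quad k=0,1,\ldots.
\]
\end{itemize}
The power method is the case of (b) in which all lags equal $1$.
\end{Theorem}

\noindent{\bf Proof.} The number $T$ does not depend on $q$. Choose $q$ with $m^{T+2}T/q\leq\beta^{T+2}$, and then $n\geq n_0(q)$. By convexity, Lemma \ref{slice} also holds for products of convex combinations of slices.

The matrix $\nabla F_P(x)$ is a sum of $m$ such combinations. It preserves the space of vectors with zero sum and acts on the quotient as multiplication by $m$. On that space its $(T+2)$-th power has norm at most $\beta^{T+2}$. This proves (a).

Let $y$ and $\tilde y$ solve \eqref{prod}. Changing one argument at a time gives
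\[
y^{(t)}-\tilde y^{(t)}=\sum_{j=1}^mG_{t,j}\big(y^{(t-\ell_j)}-\tilde y^{(t-\ell_j)}\big),
\]
where each $G_{t,j}$ is a convex combination of slices. For $t>(T+2)L$ we can apply this identity $T+2$ times, and obtain
\[
\|y^{(t)}-\tilde y^{(t)}\|_1\leq\beta^{T+2}\max_{t-(T+2)L\leq s<t}\|y^{(s)}-\tilde y^{(s)}\|_1.
\]
A fixed point $x^*$ exists by Brouwer's theorem. Take $\tilde y\equiv x^*$. Induction on $k$ gives the estimate in (b), and the estimate gives uniqueness.\ep

\section{Examples}
\hspace{4mm} We finish with the two smallest values of $m$. The decimal values of $p_*$ below are numerical estimates from the literature and are not used in any proof.

\begin{Example}
{\em Let $m=2$. Here $2/3\leq p_*\leq3/4$ \cite{lig,tv}, and $p_*\approx0.7055$ \cite{jen}. So entries at least $\frac1{3n}$ always give convergence uniformly in the lags, entries at least $0.24/n$ do not suffice for large $n$, and the exact constant is about $0.2945$. By Corollary \ref{cacor}, the same number is the supremum of the uniform noise rates under which a cellular automaton on $\Z$ with two adjacent neighbours can be non-ergodic.

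The seasonal lags $(1,L)$ have $\lambda=L+1$. Their mixing time is $O(L\log L)$ above the threshold, and it can be at least of order $L^2$ below it. We do not prove a superpolynomial bound for two lags, because Theorem \ref{gacs} concerns the infinite line only.}
\end{Example}

\begin{Example}
{\em Let $m=3$. The free neighbourhood is that of Toom's rule, and $p_*\approx0.4353$ \cite{wang}. So the threshold is about $0.5647$, while counting paths gives $2/3$. Fix $c>0$ below the threshold. Theorems \ref{slow} and \ref{fast} give one positive tensor, with entries at least $c/n$, whose power method converges with $R$-linear rate at most $10^{-6}$. Its chain with lags $(1,a,a^2)$ has mixing time at least $e^{\gamma\sqrt L}$ for large $a$.

Slow mixing is typical for this tensor. At most $(2s+1)^3L_0^2$ lag vectors in $\{1,\ldots,L_0\}^3$ have $\lambda\leq s$. So, as $L_0\to\infty$, all but a fraction $O(L_0^{-1/4})$ of the admissible lag vectors give mixing time at least $\exp(\gamma L_0^{1/4})$.}
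\end{Example}

\end{document}
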